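\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{How Long Can a Photonic Network Be Trained Privately?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Photonic Direct Feedback Alignment (DFA) adds noise to the learning signal before multiplying it by the activations. Its updates have low rank and are not differentially private. We show that the \emph{trained network} is private all the same, provided that its Gaussian initialization and intermediate weights are kept secret, and we determine for how long. For a fixed smooth architecture with $L$ layers, one pass over $N$ records with training time $A$ (learning rate times number of steps) gives $\eps=\widetilde O(\sqrt{A^L/N})$. This needs no convexity, no bound on the weights and no isotropic noise during training. The rate is tight up to logarithms at every depth, so worst-case privacy lasts until $A\approx N^{1/L}$. If the forward pass is also noisy, we prove that the rate becomes $\sqrt{A/N}$ at every depth, without any smoothness and with a sharp leading constant.
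\end{abstract}

\section{Introduction}

A neural network trained on sensitive records can reveal them. The standard protection is Differential Privacy (DP) \cite{dwork}, usually obtained by adding independent noise to every coordinate of every update \cite{abadi}. Ohana et al.\ \cite{ohana} proposed to take the noise from the hardware instead. They train with Direct Feedback Alignment \cite{nokland}, whose learning signal is a random projection of the error, and compute this projection on an optical co-processor whose measurements are noisy.

Optical noise reaches a weight matrix only along the activations of the current minibatch. These directions are themselves sensitive, and an observer of a single update can see them (Remark~\ref{rem:update}). However, one usually releases only the trained network. That network contains a second source of randomness, its initialization, which is isotropic but which training can erase.

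We ask whether these two sources, each insufficient alone, make the trained network private together. There is a reason to expect so. DFA consults a weight matrix only by applying it to activations, and these are exactly the directions in which the optical noise is written. Randomness is thus supplied where training removes it. We show that this balance yields privacy for both inputs and labels, and that the depth decides how long it lasts.

\subsection{Related work}

Lee and Kifer \cite{lee} made DFA private by perturbing every coordinate of the update. The mechanism studied here is that of \cite{ohana}. Low-rank randomness is known to give disjoint output supports in other mechanisms, such as the Wishart projection \cite{hu}. Feng et al.\ \cite{feng} use forward-pass noise for private learning, but enforce a lower bound on all eigenvalues of the covariance of each update.

The benefit of hiding intermediate iterates was established for convex losses in \cite{feldman,altschuler}. Chien and Li \cite{chien} extended it to non-convex losses with H\"older gradients on a bounded domain. These results need full-rank noise at each step, and give no bound for photonic DFA. Annamalai \cite{annamalai} showed that, for unrestricted losses, hiding the iterates of DP-SGD need not help at all. The privacy contributed by initialization was examined empirically in \cite{hyland}, and Gupta et al.\ \cite{gupta} proved negative results for zeroth-order methods with fixed or random initialization. We know of no published last-iterate guarantee for deep networks whose training noise lies only along the private activations.

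Our proofs borrow three ideas. Absorbing a discrepancy into the noise of many steps comes from \cite{feldman}; we absorb it into the steps \emph{before} the sensitive one. Shifting in two opposite directions to cancel a first-order term comes from proofs of the Mermin--Wagner theorem \cite{pfister}. The analysis of the noisy forward pass uses the covariance recursion of the Kalman filter \cite{kalman}.

\subsection{Motivations and contributions}

Each visit to a record reads and writes layer $\ell$ along the same vector:
\[
\underbrace{z^\ell=W^\ell h^{\ell-1}}_{\text{read along }h^{\ell-1}},
\qquad
\underbrace{\delta W^\ell=-\tfrac{\eta}{m}\big[(B^{\ell+1}e+\sigma g^\ell)\odot\phi_\ell'(z^\ell)\big](h^{\ell-1})^\top}_{\text{noisy write along }h^{\ell-1}} .
\]
Consider $K$ passes over $N$ records, in $T$ steps of learning rate $\eta$, and let $A=\max(1,\eta T)$.

\textbf{Privacy of the trained network.} For a fixed smooth architecture, the final weights are $(\eps,\delta)$-DP with $\eps=\widetilde O(\sqrt{KA^L/N})$, whenever this is at most one (Proposition~\ref{prop:upper}). The dependence on $A$ is polynomial, although trajectories of non-convex training can separate exponentially fast.

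\textbf{The exact role of depth.} For one pass in a fixed order, this rate is tight up to logarithms for every $L$ and every $A\ge\log^3N$. For $L\ge2$, slightly beyond $A=N^{1/L}$, a single record can be detected with vanishing error (Proposition~\ref{prop:lower}).

\textbf{A noisy forward pass removes the cost of depth.} With noise of standard deviation $r$ on the pre-activations, we obtain an explicit R\'enyi bound for arbitrary measurable nonlinearities (Proposition~\ref{prop:read}). Its leading term does not involve the widths, and depends on the two noise levels only through their product $\sigma r$. Its constant is sharp (Proposition~\ref{prop:sharp}).

\section{Background}

Vector norms are Euclidean and matrix norms are Frobenius. A record is a pair $\xi=(x,y)$.

\subsection{Learning with photonic Direct Feedback Alignment}

The network has weights $W=(W^1,\dots,W^L)$ with $W^\ell\in\R^{n_\ell\times n_{\ell-1}}$, and $n=n_1+\dots+n_L$ neurons.

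\textbf{Forward pass.} Starting from $h^0=x$, it computes
\begin{equation}\label{eq:forward}
z^\ell=W^\ell h^{\ell-1}+r\zeta^\ell\quad(\ell\le L),\qquad h^\ell=\psi_\ell(z^\ell)\quad(\ell<L).
\end{equation}
Here $\psi_\ell$ is the activation $\phi_\ell$ followed by clipping, and the $\zeta^\ell$ are fresh standard Gaussian vectors. The forward pass of \cite{ohana} has $r=0$. We write $z=(z^1,\dots,z^L)\in\R^n$.

\textbf{Photonic update.} The learning signal $b=(b^1,\dots,b^L)\in\R^n$ is
\begin{equation}\label{eq:signal}
b=a_\xi(z)+s_\xi(z)\odot g,\qquad g\sim\N(0,I_n).
\end{equation}
In \cite{ohana}, $a_\xi^\ell(z)=-\mathrm{scale}(B^{\ell+1}e)\odot\phi'_\ell(z^\ell)$ and $s^\ell_\xi(z)=\sigma|\phi_\ell'(z^\ell)|$. The error $e$ is a function of $z^L$ and $y$, the operator $\mathrm{scale}$ clips the norm, and $\sigma$ is the level of the optical noise. The feedback matrices $B^{\ell+1}$ are fixed and may be public. We only use the form \eqref{eq:signal}, in which the signal depends on the weights through $z$ alone. Backpropagation does not have this form, since it also applies the transposed weights.

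\subsection{Differential Privacy}

Two datasets are \emph{neighbors} if one is obtained from the other by replacing a record.

\begin{definition}[DP and R\'enyi DP \cite{dwork,mironov}]
Let $P,Q$ be the output laws of an algorithm on two neighbors. The algorithm is $(\eps,\delta)$-DP if $P(E)\le e^\eps Q(E)+\delta$ for all neighbors and all events $E$. For $\alpha>1$, it is $(\alpha,\eps)$-RDP if, for all neighbors,
$\D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int (dP/dQ)^\alpha\,dQ\le\eps$.
\end{definition}

Both kinds of bound are preserved by post-processing and by taking mixtures with common weights. An $(\eps,\delta)$-DP algorithm has total variation distance at most $\eps+\delta$ between neighbors.

\begin{theorem}[Standard properties of R\'enyi divergence]\label{thm:standard}
Let $\alpha>1$.
\begin{enumerate}
\item[(a)] \cite{mironov} $(\alpha,\eps)$-RDP implies $\big(\eps+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP.
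\item[(b)] \cite{bun} For $k>1$,
$\D_\alpha(P\|Q)\le\frac{k\alpha}{k\alpha-1}\D_{\frac{k\alpha-1}{k-1}}(P\|R)+\D_{k\alpha}(R\|Q)$.
\item[(c)] \cite[Proposition 1]{ohana} If $\Sigma_1$, $\Sigma_2$ and $\Sigma_\alpha=\alpha\Sigma_2+(1-\alpha)\Sigma_1$ are positive definite, then
\[
\D_\alpha\big(\N(u+d,\Sigma_1)\|\N(u,\Sigma_2)\big)=\frac\alpha2d^\top\Sigma_\alpha^{-1}d-\frac1{2(\alpha-1)}\log\frac{\det\Sigma_\alpha}{(\det\Sigma_1)^{1-\alpha}(\det\Sigma_2)^\alpha}.
\]
\item[(d)] \cite{erven} For laws on a Euclidean space, $\D_\alpha$ is jointly lower semicontinuous under weak convergence.
\end{enumerate}
\end{theorem}

\begin{remark}[The updates are not private]\label{rem:update}
The rows of a first-layer update lie in the span of the $m$ inputs of the minibatch. If $m<n_0$, replace one input by a vector outside that span. The new update leaves the span almost surely, so the two laws are mutually singular. The guarantee for whole matrices in \cite[Proposition 3]{ohana} therefore does not hold as stated: it composes over columns, although all columns share the same noise. We do not use it.
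\end{remark}

\section{Differential Privacy of the trained network}

\subsection{Clipping parameters and assumptions}

We analyze Algorithm~\ref{alg}. Throughout, we assume that
\begin{equation}\label{eq:bounds}
\|x\|\le1,\qquad\|\psi_\ell(\cdot)\|\le1,\qquad\|a_\xi(\cdot)\|\le G,\qquad s_\xi(\cdot)\in[\sigma_-,\sigma_+]^n,\quad\sigma_->0.
\end{equation}
These correspond to the clipping and to the two-sided bound on $|\phi'_\ell|$ in \cite{ohana}. One difference matters for our proofs. In \cite{ohana} the activations are clipped only in the update, whereas we use the same clipped vector in the forward pass and in the update.

We call the model \emph{smooth} if $\psi_\ell$, $a_\xi$ and $s_\xi$ are $C^2$, with first and second derivatives bounded uniformly in $\xi$. An example is the cross-entropy loss with smoothed leaky ReLUs and smoothed clipping operators.

The minibatches are chosen independently of the data and may be public. Each record is used at most $K$ times, and each use is called a \emph{visit}. We set
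\[
\kappa=\eta/m,\qquad M=mT,\qquad A=\max(1,\eta T),\qquad\text{so that }\kappa M\le A.
\]

\begin{algorithm}[h]
\caption{Photonic DFA, releasing only the trained network}\label{alg}
\begin{algorithmic}[1]
\State Draw the entries of $W_0$ independently from $\N(0,v_0)$
\For{$t=1$ to $T$}
\For{each of the $m$ visits $i$ of step $t$}
\State Compute $z_i,h_i$ from $W_{t-1}$ by \eqref{eq:forward}, and draw $b_i$ by \eqref{eq:signal}
\EndFor
\State $W^\ell_t\gets W^\ell_{t-1}+\kappa\sum_i b_i^\ell(h_i^{\ell-1})^\top$ for every $\ell$
\EndFor
\State Release $W_T$
\end{algorithmic}
\end{algorithm}

\subsection{Reduction to a single visit}\label{sec:reduction}

By the mixture property, we may fix the minibatches. We pass from a dataset to its neighbor by changing the record used at one visit at a time, which takes at most $K$ changes. If two runs differ at a single visit, all later steps apply the same Markov kernel to the weights. It is therefore enough to compare the weights just after the step containing that visit, and to chain the comparisons.

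\subsection{Theoretical analysis with an exact forward pass}

\begin{proposition}[Privacy from optical noise and initialization]\label{prop:upper}
Let $r=0$ and let the model be smooth. There is a constant $C\ge1$, depending only on $L$, the widths, $v_0$, $G$, $\sigma_\pm$ and the derivative bounds, with the following property. For $\delta\in(0,1/2)$, if
\[
\eps:=CK\sqrt{\kappa A^{L-1}}\;\log^C(2M/\delta)\le1,
\]
then Algorithm~\ref{alg} is $(\eps,\delta)$-DP. For $K$ passes over $N$ records, $K\sqrt{\kappa A^{L-1}}\le\sqrt{KA^L/N}$.
\end{proposition}

The complete proof is in Appendix~\ref{app:upper}, and its reasoning is as follows. We describe a run by its final weights and its noisy signals. In these coordinates the past is reconstructed one layer at a time, so a perturbation travels up the $L$ layers but never feeds back. This avoids exponential growth in time.

Turning on the sensitive write in layer $\ell$, with the final weights fixed, displaces the earlier weights by about $\kappa$. We damp this displacement backwards in time by shifting the earlier signals, with a gain $k$. Only the components along the activations can be damped, but these are the only ones that the network reads. The shifts have total squared size about $\kappa k$. The changes in $z^\ell$ have total squared size about $\kappa/k$, and each higher layer multiplies this by at most $A^2$. The gain $k=A^{L-\ell}$ balances the two costs at $\kappa A^{L-\ell}$.

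\subsection{Theoretical analysis with a noisy forward pass}

Depth is costly because the upper layers can grow and amplify small changes of $z^\ell$, which lets the network read its own weights very precisely. Forward noise limits this precision.

\begin{proposition}[Privacy parameters with forward noise]\label{prop:read}
Let $r>0$, and let $\psi_\ell,a_\xi,s_\xi$ be any measurable functions satisfying \eqref{eq:bounds}. Set
\[
v=\min(v_0,\kappa\sigma_-r),\qquad\frac1{\bar v}=\frac1v+\frac2{r^2},\qquad\beta=\frac{\kappa^2\sigma_+^2}{\bar v},\qquad\mu^2=\frac{4\kappa^2G^2}{\bar v}+n\beta^2 .
\]
For every $L$, every $T$ and every $1<\alpha<1/(K\beta)$, Algorithm~\ref{alg} is
$\Big(\alpha,\dfrac{\alpha K^2\mu^2}{2(1-\alpha K\beta)}\Big)$-RDP.
\end{proposition}

As $\kappa\to0$ with the other parameters fixed, $\mu^2=4\kappa G^2/(\sigma_-r)+O(n\kappa^2)$. For $K$ passes, $K\mu$ is thus of order at most $\sqrt{KA/N}$. The proof shows that the weights contain an independent $\N(0,vI)$ component at all times.

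\begin{lemma}[Writes restore what reads reveal]\label{lem:kalman}
Let $W\sim\N(\bar W,vI)$. Run independent noisy forward passes for two disjoint sets of visits $S$ and $S'$. Let $W^+$ be obtained from $W$ by applying the writes of $S$ only. Conditionally on $(z_i)_{i\in S\cup S'}$, the $n$ rows of $W^+$ are independent Gaussian vectors, each with covariance at least $uI$, where $1/u=1/v+|S'|/r^2$.
\end{lemma}

\begin{proof}
The joint density of $W$ and the pre-activations is proportional to
\[
\exp\Big(-\frac{\|W-\bar W\|^2}{2v}-\frac1{2r^2}\sum_{i\in S\cup S'}\sum_{\ell}\|z_i^\ell-W^\ell h_i^{\ell-1}\|^2\Big).
\]
Given the $z_i$, all the $h_i^{\ell-1}$ are constants. The rows of $W$ are then independent and Gaussian. In layer $\ell$, their precision matrix is
\[
\frac Iv+\frac1{r^2}\sum_{i\in S\cup S'}h_i^{\ell-1}(h_i^{\ell-1})^\top\preceq\frac Iu+\frac H{r^2},\qquad H=\sum_{i\in S}h_i^{\ell-1}(h_i^{\ell-1})^\top .
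\]
The means and variances in \eqref{eq:signal} are also constants. The writes therefore add to each row an independent Gaussian vector with covariance at least $\kappa^2\sigma_-^2H$, and $\kappa\sigma_-\ge v/r\ge u/r$. With $J=uH/r^2$, each row of $W^+$ has covariance at least $u\big[(I+J)^{-1}+J\big]\succeq uI$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:read}]
A Gaussian law with covariance at least $vI$ is a mixture of laws $\N(\bar W,vI)$. Since $v_0\ge v$, induction and Lemma~\ref{lem:kalman} with $S'=\emptyset$ show that the law of every $W_t$ is such a mixture.

Consider two runs that differ at one visit, where they use $\xi$ and $\xi'$. Couple them up to that step, and condition on the center $\bar W$ of the mixture. Let $S$ contain the $m-1$ common visits, and let $S'$ contain one visit to $\xi$ and one to $\xi'$. Condition also on all $m+1$ forward passes. The conditioning variables have the same law for both runs, so it suffices to bound the conditional divergence.

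By Lemma~\ref{lem:kalman}, the rows are independent after the step. A given row has laws
\[
\N\big(p+\kappa ah,\ \Sigma+\kappa^2s^2hh^\top\big)\quad\text{and}\quad\N\big(p+\kappa a'h',\ \Sigma+\kappa^2s'^2h'h'^\top\big)
\]
in the two runs, with $\Sigma\succeq\bar vI$. Here $a,s$ are the entries of $a_\xi(z),s_\xi(z)$ for that neuron, $h$ is its input, and primes refer to $\xi'$. Call the covariances $\Sigma_1$ and $\Sigma_2$. The matrix $\Sigma_2^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}$ has at most two nonzero eigenvalues $\lambda_1,\lambda_2$, both in $[-\beta,\beta]$.

Let $\alpha\beta<1$ and apply Theorem~\ref{thm:standard}(c). We have $\Sigma_\alpha\succeq(1-\alpha\beta)\bar vI$, and the squared differences of means sum over the rows to at most $4\kappa^2G^2$. The determinant term of a row is $\frac12(\varphi(\lambda_1)+\varphi(\lambda_2))$, where
\[
\varphi(\lambda)=-\frac{\log(1-(\alpha-1)\lambda)}{\alpha-1}-\log(1+\lambda),\qquad
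\varphi'(\lambda)=\frac{\alpha\lambda}{(1-(\alpha-1)\lambda)(1+\lambda)} .
\]
On $[-\beta,\beta]$ the last denominator is at least $1-\alpha\beta$, so $\varphi\le\alpha\beta^2/(2(1-\alpha\beta))$. Summing over the rows gives $\D_\alpha\le\alpha\mu^2/(2(1-\alpha\beta))$ for a change at one visit.

Now fix $\alpha<1/(K\beta)$ and put $R=\mu^2/(2(1-\alpha K\beta))$. One change gives $\D_{\alpha'}\le\alpha'R$ for all $1<\alpha'\le\alpha K$. By induction, $k$ changes give $\D_{\alpha'}\le k^2\alpha'R$ whenever $k\alpha'\le\alpha K$: Theorem~\ref{thm:standard}(b) bounds the divergence by $k(k-1)\alpha'R+k\alpha'R$. Take $k=K$ and $\alpha'=\alpha$.
\end{proof}

\begin{remark}[Orders of magnitude]
The FashionMNIST experiments of \cite{ohana} have $\eta=0.01$, $m=256$, $K=15$ and $n=1034$. Keep these values, clip each of the three signals to norm one so that $G^2=3$, and take $\sigma_\pm=r=0.2$ and $v_0\ge2\cdot10^{-6}$. Proposition~\ref{prop:read} with $\alpha=4$ and Theorem~\ref{thm:standard}(a) give $(9.2,10^{-5})$-DP. Ternarizing the error is allowed. This does not certify those experiments, which use momentum, have no forward noise, and multiply the noise by $\tanh'$.
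\end{remark}

\section{Worst-case results}

We now show that neither guarantee can be improved in general.

\paragraph{Setting.} Take $n_0=2$, $n_1=\dots=n_L=1$, $r=0$, $v_0=1$, labels in $[-2,2]$, and
\begin{equation}\label{eq:chain}
\psi_\ell=\tanh,\qquad a^\ell_\xi(z)=y-\tanh z^L,\qquad s_\xi^\ell=1 .
\end{equation}
This is a smooth instance of photonic DFA. It has $\phi_\ell$ equal to the identity, $\tanh$ as clipping operator, unit feedback weights, $\sigma=1$, and the loss $\log\cosh z^L-yz^L$. We make one pass in a fixed order, so $m=K=1$ and $T=N$.

\begin{proposition}[The exponent $L$ is exact]\label{prop:lower}
Fix $L\ge1$. Let $\eta=\eta(N)\le1$ satisfy $A=\eta N\ge\log^3N$. For large $N$, there are neighboring datasets on which the final weights of the network \eqref{eq:chain} are at total variation distance at least
\[
\frac{c_L}{\log N}\min\Big(1,\sqrt{A^L/N}\Big),
\]
where $c_L>0$ depends only on $L$. If $A^L\ge N\log^4N$, there are neighbors for which the distance tends to $1$.
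\end{proposition}

The datasets first make all upper weights grow to order $A$. They then use the resulting amplification $A^{L-1}$ to hold one first-layer weight close to zero, so that the write of the last record stands out. Appendix~\ref{app:lower} gives the complete proof.

\begin{remark}
For one pass with $m=1$, the critical learning rate is thus $N^{-(L-1)/L}$, up to logarithms. The classical choice $\eta=N^{-1/2}$ gives $\eps=\widetilde O(N^{-1/4})$ for one layer, is critical for two, and can lose all privacy for three. With forward noise it gives $\eps=\widetilde O(N^{-1/4})$ at every depth.
\end{remark}

\begin{remark}[The optical noise is needed]
Set $L=1$ and $s_\xi=0$ in \eqref{eq:chain}. A record with $x=(0,1)$ and $y=0$ maps the second weight $q$ to $q-\eta\tanh q$. If initially $|q|\le\log N$, then $N-1$ such records leave $|q|\le e^{-A/(3\log N)}\log N$, which is $o(\eta)$ for $A\ge\log^3N$. If the last record has the same input and the label $\pm2$, the final sign of $q$ reveals that label. Initialization alone can therefore fail after polylogarithmic training time.
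\end{remark}

\begin{proposition}[The constant with forward noise is exact]\label{prop:sharp}
Fix $K\ge1$, $\alpha>1$ and $\mu_0>0$. There is a sequence of instances with $v_0=1$, $v=\kappa\sigma_-r$, $\beta\to0$ and $\mu\to\mu_0$, and of neighboring datasets, for which the divergence $\D_\alpha$ between the outputs tends to $\alpha K^2\mu_0^2/2$.
\end{proposition}

\begin{proof}
Take a single weight, $x=1$, $m=G=r=v_0=1$ and $s_\xi=\sigma$. Let $a_\xi(z)$ be $y-\sigma z$ clipped to $[-1,1]$. Put $\eta=\sigma\mu_0^2/4$ and let $\sigma\to0$. Then $v=\eta\sigma$, $\beta\to0$ and $\mu\to\mu_0$.

First visit $\lceil\sigma^{-3}\rceil$ records with $y=0$. Without clipping, the recursion is $W\gets(1-v)W+v(g-\zeta)$. Each $z$ is then a centered Gaussian of variance at most $2$, so the probability that clipping is ever active tends to zero. The recursion ends with variance $(1+o(1))v$.

Then visit $K$ times a record with $y=\pm2$. With probability tending to one, this adds $\pm K\eta+o(\sqrt v)$. Since $\eta/\sqrt v=\mu_0/2$, the variable $W_T/\sqrt v$ converges in law to $\N(\pm K\mu_0/2,1)$. Theorem~\ref{thm:standard}(d) gives the lower bound on the limit, and Proposition~\ref{prop:read} the upper bound.
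\end{proof}

\section{Conclusion and Outlooks}

The optical noise of photonic DFA does not hide individual updates, but it maintains enough of the randomness of the initialization to protect the trained network. In one pass, and in the worst case, this protection lasts for a training time of about $N^{1/L}$. Forward noise extends it to order $N$ at every depth.

Our results concern privacy only; we have not measured the accuracy lost to forward noise or forward clipping. The constant in Proposition~\ref{prop:upper} depends on the widths, and momentum and weight decay are not covered. The lower bounds use a worst-case order of the records, and it remains open whether shuffling improves the exponent $1/L$.

\begin{thebibliography}{99}
\bibitem{abadi} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In \emph{CCS}, 2016.
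\bibitem{altschuler} J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. In \emph{NeurIPS}, 2022.
\bibitem{annamalai} M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. In \emph{AISec}, 2024.
\bibitem{bun} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{chien} E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. In \emph{ICLR}, 2025.
\bibitem{dwork} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{erven} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory}, 60(7), 2014.
\bibitem{feldman} V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In \emph{FOCS}, 2018.
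\bibitem{feng} M. Feng et al. Forward learning with differential privacy. arXiv:2504.00411, 2025.
\bibitem{gupta} D. Gupta, M. Razaviyayn, and V. Sharan. On the inherent privacy of zeroth order projected gradient descent. arXiv:2507.05610, 2025.
\bibitem{hu} Y. Hu, J. D\"ungler, B. Sch\"olkopf, and A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.
\bibitem{hyland} S. L. Hyland and S. Tople. An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919, 2019.
\bibitem{kalman} R. E. Kalman. A new approach to linear filtering and prediction problems. \emph{Journal of Basic Engineering}, 82(1), 1960.
\bibitem{lee} J. Lee and D. Kifer. Differentially private deep learning with direct feedback alignment. arXiv:2010.03701, 2020.
\bibitem{mironov} I. Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.
\bibitem{nokland} A. N{\o}kland. Direct feedback alignment provides learning in deep neural networks. In \emph{NIPS}, 2016.
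\bibitem{ohana} R. Ohana, H. J. Medina Ruiz, J. Launay, A. Cappelli, I. Poli, L. Ralaivola, and A. Rakotomamonjy. Photonic differential privacy with direct feedback alignment. In \emph{NeurIPS}, 2021. arXiv:2106.03645.
\bibitem{pfister} C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. \emph{Communications in Mathematical Physics}, 79, 1981.
\end{thebibliography}

\appendix
\section{Complete proofs for the exact forward pass}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We may assume $K\le M$. Put $\delta_0=\delta/(6KL)$ and $\Lambda=\log(2M/\delta_0)$, so that $\Lambda=O(\log(2M/\delta))$. We write $X\lesssim Y$ if $X\le C'\Lambda^{C'}Y$, where $C'$ depends only on the quantities listed in the proposition. The hypothesis $\eps\le1$ implies $\kappa A^{L-1}\le1$.

\paragraph{One layer at a time.}
By Section~\ref{sec:reduction}, consider two runs that differ at one visit $*$, and stop them after the step containing it. We call that step $T$, and keep $M$ and $A$ as upper bounds on the number of visits and on $\kappa M$. Let $t(i)$ be the step of visit $i$.

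Multiply the write of visit $*$ in layer $j$ by a factor $\theta_j$. When all $\theta_j$ vanish, the law of $W_T$ does not depend on the record used at $*$. We can thus pass between the two runs by switching the $L$ factors off and then on again. Fix a layer $\ell$ and factors $\theta_j\in\{0,1\}$ for $j\ne\ell$. For real $\theta$, let $P_\theta$ be the law of $W_T$ when $\theta_\ell=\theta$. Set
\[
k=A^{L-\ell},\qquad c=\kappa k,\qquad\text{so that }\kappa\le c\le1 .
\]
We will prove that, for some $\eps_0\lesssim\sqrt c$ and all events $E$,
\begin{equation}\label{eq:goal}
P_0(E)\le e^{\eps_0}P_1(E)+\delta_0,\qquad P_1(E)\le e^{\eps_0}P_0(E)+\delta_0 .
\end{equation}
Neighboring datasets are joined by at most $2KL$ such comparisons. For $C$ large enough, their parameters $\eps_0$ sum to at most $\eps\le1$. The additive errors then total at most $2KLe\delta_0\le\delta$, which proves the proposition.

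\paragraph{Coordinates for a run.}
A run is determined by $W_0$ and the signals $b=(b_i)_i$. Writing $\theta_{*j}=\theta_j$, and $\theta_{ij}=1$ for $i\ne*$, we have
\begin{equation}\label{eq:past}
W_t^j=W_T^j-\kappa\sum_{i:\,t(i)>t}\theta_{ij}\,b_i^j(h_i^{j-1})^\top .
\end{equation}
The vectors $h_i^{j-1}$ depend only on the weights of layers below $j$. Hence \eqref{eq:past} reconstructs the run from $(W_T,b)$, one layer after another. The map $(W_0,b)\mapsto(W_T,b)$ translates each $W_0^j$ by a function of $b$ and of the lower layers, so it is a bijection preserving Lebesgue measure. The density of $(W_T,b)$ is therefore $e^{-U_\theta}$, where
\[
U_\theta=\mathrm{const}+\frac{\|W_0\|^2}{2v_0}+\sum_iu_i(b_i,z_i),\qquad
u_i(b,z)=\sum_{p=1}^n\Big[\frac{(b_p-a_{\xi_i}(z)_p)^2}{2s_{\xi_i}(z)_p^2}+\log s_{\xi_i}(z)_p\Big].
\]
Here $W_0$ and the $z_i$ are the reconstructed values, and the constant does not depend on $\theta$.

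\paragraph{Shifting the earlier signals.}
Abbreviate $h_i=h_i^{\ell-1}$. These vectors depend only on the coordinates of layers below $\ell$, and not on $\theta$. Let $H_t=\sum_{i\ne*,\,t(i)=t}h_ih_i^\top$, and define
\[
\Delta_T=-\kappa b_*^\ell h_*^\top,\qquad\Delta_{t-1}=\Delta_t(I+cH_t)^{-1},\qquad d_i=k\Delta_{t(i)-1}h_i\ \ (i\ne*),\qquad d_*=0 .
\]
We regard $d_i$ as a shift of the block $b_i^\ell$. The shift $d$ depends only on coordinates that it does not move, so $(W_T,b)\mapsto(W_T,b+\theta d)$ preserves Lebesgue measure. Put
\[
f(\theta)=U_\theta(W_T,b+\theta d).
\]
For every real $\theta$, $e^{-f(\theta)}$ is a probability density in $(W_T,b)$ whose $W_T$-marginal is $P_\theta$.

Fix $(W_T,b)$, and let dots denote derivatives in $\theta$ of the run reconstructed from $(W_T,b+\theta d)$. Since
\[
\kappa\sum_{i:\,t(i)=t}d_ih_i^\top=c\Delta_{t-1}H_t=\Delta_t-\Delta_{t-1},
\]
equation \eqref{eq:past} gives $\dot W_t^\ell=\Delta_t$ and $\ddot W^\ell_t=0$ for $t<T$. Hence $\dot z_i^\ell=\Delta_{t(i)-1}h_i$ and $\ddot z_i^\ell=0$. The lower layers do not move. Expanding $\Delta_t=\Delta_{t-1}(I+cH_t)$ gives
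\[
\|\Delta_t\|^2\ge\|\Delta_{t-1}\|^2+2c\sum_{i\ne*,\,t(i)=t}\|\dot z_i^\ell\|^2 .
\]
Summing over $t$, and then adding the term of visit $*$, we obtain
\begin{equation}\label{eq:energy}
\|\Delta_t\|\le\|\Delta_T\|,\qquad\sum_i\|\dot z_i^\ell\|^2\le\Big(\frac1{2c}+1\Big)\|\Delta_T\|^2 .
\end{equation}

\paragraph{Bounding the second derivative.}
Fix $\bar\theta\in\{0,1\}$ and put $\lambda=c^{-1/2}\ge1$. Under the density $e^{-f(\bar\theta)}$, the run reconstructed at $\bar\theta$ has the law of an actual run. By Gaussian tail bounds, there is an event $\mathcal G$ of probability at least $1-\delta_0/2$ on which its initial weights and all its signals have norm $\lesssim1$. We claim that on $\mathcal G$,
\begin{equation}\label{eq:curv}
|f''(\theta)|\lesssim c\qquad\text{for all }|\theta-\bar\theta|\le\lambda .
\end{equation}

On $\mathcal G$ we have $\|\Delta_T\|\lesssim\kappa$, so $\|d_i\|\lesssim c$. Hence $\|b_i+\theta d_i\|\lesssim1$ on the whole interval. We also have $\|W_T\|\lesssim A$ and $\kappa|\theta|\le2$, so \eqref{eq:past} gives $\|W_t\|\lesssim A$ on the whole interval. For $j\ge\ell$, let
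\[
E_j=\sum_i\big(\|\dot z_i^j\|^2+\|\ddot z_i^j\|\big).
\]
By \eqref{eq:energy},
\[
E_\ell\lesssim\kappa^2/c=\kappa/k,\qquad\sum_i\|d_i\|^2\le k^2E_\ell\lesssim c .
\]

Let $j>\ell$. The derivative bounds on $\psi_{j-1}$ and the Cauchy--Schwarz inequality give
\[
\sum_i\big(\|\dot h_i^{j-1}\|^2+\|\ddot h_i^{j-1}\|\big)\lesssim E_{j-1},\qquad\sum_i\|\dot h_i^{j-1}\|\lesssim\sqrt{ME_{j-1}} .
\]
On the right of \eqref{eq:past} for layer $j$, only the activations depend on $\theta$. Hence, for all $t$,
\begin{equation}\label{eq:W}
\|\dot W_t^j\|\lesssim\kappa\sqrt{ME_{j-1}},\qquad\|\ddot W_t^j\|\lesssim\kappa E_{j-1}.
\end{equation}
From $\dot z=\dot Wh+W\dot h$ and $\ddot z=\ddot Wh+2\dot W\dot h+W\ddot h$, we deduce
\[
\sum_i\|\dot z_i^j\|^2\lesssim(\kappa^2M^2+A^2)E_{j-1},\qquad\sum_i\|\ddot z_i^j\|\lesssim(\kappa M+A)E_{j-1}.
\]
Since $\kappa M\le A$ and $A\ge1$, it follows that $E_j\lesssim A^2E_{j-1}$. Therefore
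\begin{equation}\label{eq:E}
E_j\lesssim A^{2(j-\ell)}\kappa/k=cA^{-2(L-j)}\qquad(\ell\le j\le L).
\end{equation}

The first and second derivatives of $u_i$ are $\lesssim1$ wherever $\|b\|\lesssim1$. Differentiating $f$ twice thus gives
\[
|f''|\lesssim\sum_{j\ge\ell}\big(\|\dot W_0^j\|^2+\|W_0^j\|\,\|\ddot W_0^j\|\big)+\sum_i\|d_i\|^2+\sum_{j\ge\ell}E_j .
\]
In the first sum, layer $\ell$ contributes $\|\Delta_0\|^2\lesssim\kappa^2\le c$. A layer $j>\ell$ contributes $\lesssim\kappa AE_{j-1}\lesssim c$, by \eqref{eq:W} and \eqref{eq:E}. The other two sums are $\lesssim c$. This proves \eqref{eq:curv}.

\paragraph{Cancelling the first derivative.}
Take $\bar\theta=0$, and let $Q\lesssim c$ be the deterministic bound in \eqref{eq:curv}. On $\mathcal G$, Taylor's formula gives
\[
f(1)-f(0)\le f'(0)+Q/2,\qquad f(-\lambda)-f(0)\le-\lambda f'(0)+Q\lambda^2/2 .
\]
Eliminating $f'(0)$ and using $\lambda\ge1$,
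\[
f(1)-f(0)\le\frac{f(0)-f(-\lambda)}\lambda+Q\lambda .
\]
Under $e^{-f(0)}$, the variable $e^{f(0)-f(-\lambda)}$ has mean one, because $e^{-f(-\lambda)}$ is a probability density. By Markov's inequality, $f(0)-f(-\lambda)\le\log(2/\delta_0)$ with probability at least $1-\delta_0/2$. So, with probability at least $1-\delta_0$, the log-likelihood ratio of $e^{-f(0)}$ to $e^{-f(1)}$ satisfies
\[
f(1)-f(0)\le\eps_0:=\frac{\log(2/\delta_0)}\lambda+Q\lambda\lesssim\sqrt c .
\]
Taking $W_T$-marginals gives the first inequality of \eqref{eq:goal}. The second follows in the same way with $\bar\theta=1$, using the points $1,0,1+\lambda$ in place of $0,1,-\lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Constants depend only on $L$. Write $W^1=(w_1,q)$, and $W^\ell=w_\ell$ for $\ell\ge2$. Let $\rho=1$ for the first assertion and $\rho=\log^{-2}N$ for the second. Both datasets consist of three parts:
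\begin{itemize}
\item a first phase of $\lceil0.9N\rceil$ records with $x=(1,0)$ and $y=2$;
\item a second phase, up to record $N-1$, of records with $x=(0,\rho)$ and $y=0$;
\item a last record, in which they differ.
\end{itemize}

Put $\Lambda=\sqrt{6\log N}$. The noise entering each weight is a sum of standard Gaussians with predictable coefficients. By the sub-Gaussian martingale bound and a union bound, the following hold with probability $1-o(1)$, and we assume them from now on:
\begin{itemize}
\item all initial weights have absolute value at most $\Lambda$;
\item the noise accumulated by each $w_\ell$ over any interval is at most $\eta\Lambda\sqrt N\le\Lambda\sqrt A=o(A)$ in absolute value;
\item the first-layer noises satisfy $|\sum_{s<u\le t}g^1_u|\le\Lambda\sqrt{t-s}$ for all $s<t$.
\end{itemize}

\paragraph{The upper weights grow.}
In the first phase, $y-\tanh z^L\in[1,3]$. Suppose that the input multiplying $w_\ell$ is at least $3/4$ from step $o(N)$ to the end of the phase. This holds for $\ell=1$. Then $w_\ell\ge\frac34\eta t-o(A)$ at every step $t$ of the phase. Hence, from step $o(N)$ on, $z^\ell\ge1$ and $\tanh z^\ell\ge3/4$. By induction, every $w_\ell$ ends the phase above $(0.675-o(1))A$.

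In the second phase the mean signal has absolute value at most one, so each $w_\ell$ changes by at most $(0.1+o(1))A$. Thus $w_\ell\ge A/2$ throughout that phase.

\paragraph{The weight $q$ is held near zero.}
The first phase leaves $q$ unchanged. Count time from the start of the second phase, and set $X_t=q_t/(\eta\rho)$. Then $|X_0|\le\Lambda N/(A\rho)=o(N)$, and
\[
X_{t+1}=X_t-\tanh z^L+g^1_{t+1},\qquad z^1=\eta\rho^2X_t .
\]
The term $\tanh z^L$ has the sign of $X_t$. Applying $\tanh u\ge\frac12\min(1,u)$ for $u\ge0$, and $w_\ell\ge A/2$, layer by layer gives
\[
|\tanh z^L|\ge\omega(|X_t|),\qquad\omega(R)=4^{-L}\min(1,\gamma R),\qquad\gamma=\min(1,\rho^2A^L/N).
\]
Let $R_*=C\Lambda^2\gamma^{-1/2}$. For $C$ large enough and $R\ge R_*$, we have $\omega(R)\ge4^{-L}\sqrt\gamma$, and hence
\begin{equation}\label{eq:R}
1+\Lambda+\frac{\Lambda^2}{2\omega(R)}\le\frac R2 .
\end{equation}

Fix such an $R$. Each step moves $X$ by at most $1+\Lambda$. If $|X|\ge R$ throughout $[s,t]$, then $X$ keeps its sign, and
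\begin{equation}\label{eq:drift}
|X_t|\le|X_s|-(t-s)\omega(R)+\Lambda\sqrt{t-s}\le|X_s|-\frac{(t-s)\omega(R)}2+\frac{\Lambda^2}{2\omega(R)} .
\end{equation}
Suppose that $|X_s|\le4R$ and $t-s\ge8R/\omega(R)$. By \eqref{eq:R} and \eqref{eq:drift}, $|X|$ cannot stay at or above $R$ throughout $[s,t]$. Let $u$ be the last time in $[s,t]$ with $|X_u|<R$. Either $u=t$, or \eqref{eq:drift} applies on $[u+1,t]$. In both cases \eqref{eq:R} gives $|X_t|\le2R$.

Apply this successively with $R=2^JR_*,\dots,2R_*,R_*$, where $J\ge0$ is the least integer with $|X_0|\le4\cdot2^JR_*$. We have $J=O(\log N)$, and each stage takes $O(R+1/\gamma)$ steps. In the first assertion $1/\gamma\le N/\log^3N$ for large $N$, and in the second $\gamma=1$. The total number of steps is therefore
\[
O\big(|X_0|+R_*+\gamma^{-1}\log N\big)=o(N).
\]
So, just before the last record and with probability $1-o(1)$,
\begin{equation}\label{eq:pin}
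|q|\le2\eta\rho R_* .
\end{equation}

\paragraph{First assertion.}
Here $\rho=1$. Let the last record have $x=(0,1)$ and $y=\pm2$. Put $Y=q/\eta+g$, where $q$ is the weight before the last step and $g$ is the first-layer noise of that step. The final value of $q/\eta$ is at least $Y+1$ when $y=2$, and at most $Y-1$ when $y=-2$. By \eqref{eq:pin}, $|Y|\le3R_*$ with probability $1-o(1)$. Some interval $(u-1,u+1]$ therefore contains $Y$ with probability $\Omega(1/R_*)$. The probabilities that the final $q/\eta$ exceeds $u$ under the two labels differ by at least this amount, which is $\Omega(\sqrt\gamma/\log N)$.

\paragraph{Second assertion.}
Here $\rho=\log^{-2}N$ and $\gamma=1$, so the right side of \eqref{eq:pin} is $O(\eta/\log N)$. If the last record has $x=(0,0)$, then $q$ does not move, and the final weight satisfies \eqref{eq:pin} with probability $1-o(1)$. If it has $x=(0,1)$, then $q$ receives an independent $\N(0,\eta^2)$ term, and the final weight satisfies \eqref{eq:pin} with probability $O(1/\log N)$. The total variation distance therefore tends to one. \qed

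\end{document}
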